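\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[utf8]{inputenc}
\usepackage[T5]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LW}{\mathrm{LW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\Budget}{\textup{\textsc{Budget}}}
\newcommand{\RoS}{\textup{\textsc{RoS}}}

\begin{document}

\title{Nearly Efficient Proportional Mechanisms for\\ Any Number of Auto-Bidders with Hard Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Auto-bidding agents buy advertising under private budget and return-on-spend (RoS) constraints. For $n$ agents with concave valuations and hybrid objectives, Nguyễn Kim Thắng recently gave a proportional mechanism whose pure Nash equilibria have price of anarchy (PoA) at most $1+\frac{1}{n-1}$ for liquid welfare. We obtain the bound $1+\epsilon$ for every $\epsilon>0$ and every $n\ge2$, prove it for revenue as well, and show that a pure equilibrium always exists. Existence is the main difficulty. The earlier mechanism can fail to have an equilibrium, and so can every deterministic mechanism with PoA below $2-1/n$. Our mechanisms therefore use lotteries and need one of the two constraints to be hard, that is, imposed on every realization. They also ask for a pledge and a reference value along with the bids. If RoS is hard and valuations are non-satiated, the items are sold in independent auctions and every equilibrium outcome is deterministic. If budgets are hard and valuations are non-zero and vanish at zero, a second mechanism couples the auctions and makes participation voluntary. No mechanism that always has a pure equilibrium achieves a PoA of exactly $1$.
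\end{abstract}

\section{Introduction}\label{sec:intro}

Many advertisers now leave their bidding to software. The advertiser fixes a goal, a budget and a required return, and an auto-bidding agent turns these into bids across many auctions \cite{ABM19,survey}. The platform must choose auction rules under which the agents' competition leads to a good allocation, and it may have to do so without knowing their values or constraints. Most known rules can lose half of the achievable welfare in equilibrium. This paper studies how much of that loss can be avoided.

\subsection{Model and Definitions}

We use the model of Nguyễn Kim Thắng \cite{Thang26} and make explicit how it treats lotteries. There are $n\ge2$ agents and $m$ divisible items. Agent $i$ has a continuous, concave, non-decreasing valuation $v_i:[0,1]^m\to\R_{\ge0}$, a budget $W_i\in(0,\infty]$ and a parameter $\rho_i\in[0,1]$. The mechanism knows none of these. We do not assume differentiability. Writing $\one=(1,\dots,1)$, we call $v_i$
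\begin{itemize}
\item \emph{non-satiated} if $v_i(x)<v_i(\one)$ for every $x\in[0,1)^m$;
\item \emph{normalized} if $v_i(0)=0<v_i(\one)$.
\end{itemize}
Each of our two theorems needs one of these properties. Non-zero linear valuations $v_i(x)=\sum_jv_{ij}x_j$, the usual case in advertising, have both.

A mechanism collects a message from each agent, from a set that does not depend on the agent's private data. It outputs possibly random bundles $X_i\in[0,1]^m$, with $\sum_iX_{ij}\le1$ for every $j$, and total payments $P_i\ge0$.

\subparagraph{Agents' objectives and constraints.}
Agent $i$ maximizes the \emph{hybrid} objective $\E[v_i(X_i)-\rho_iP_i]$. It is a utility maximizer if $\rho_i=1$ and a valuation maximizer if $\rho_i=0$. Its constraints are
\[
P_i\le W_i\quad(\Budget),\qquad\qquad P_i\le v_i(X_i)\quad(\RoS).
\]
A constraint is \emph{hard} if it must hold with probability one, and \emph{soft} if it must hold only after taking expectations on both sides. For deterministic mechanisms the two readings coincide with each other and with \cite{Thang26}. A message is \emph{feasible}, given the messages of the others, if its sender's constraints are met.

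\subparagraph{Auction objective.}
Let $\ell_i(x)=\min\{W_i,v_i(x)\}$. This function is also continuous, concave and non-decreasing. The optimum $\OPT$ is the maximum of $\sum_i\ell_i(o_i)$ over all fractional allocations $(o_1,\dots,o_n)$. The \emph{liquid welfare} and the \emph{revenue} of an outcome are
\[
\LW=\sum_i\min\{W_i,\E[v_i(X_i)]\},\qquad \Rev=\sum_i\E[P_i].
\]
If all messages are feasible, then $\Rev\le\LW\le\OPT$, where the second inequality follows from Jensen's inequality.

\subparagraph{Equilibria and the PoA.}
A \emph{pure Nash equilibrium}, or simply an equilibrium, is a profile of feasible messages in which no agent has a feasible message with a larger objective. The \emph{price of anarchy} (PoA) on a class of instances is the supremum of $\OPT/\LW$ over these instances and their equilibria. It carries no information about instances without an equilibrium. We call a mechanism \emph{solvable} on a class if it has an equilibrium on every instance of the class.

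\subsection{State of the Art and Our Contributions}

A PoA of $2$ recurs throughout the auto-bidding literature \cite{ABM19,LMZ24,survey}. Smaller constants are known for two agents: $1.8$ for valuation maximizers without budgets \cite{LMP23}, and $1.529$ for utility maximizers with budgets and one item \cite{CV21}. The best bound we know in the general model is the main theorem of \cite{Thang26}. It gives a proportional mechanism with PoA at most $1+\epsilon$, provided that $\epsilon\ge\frac1{n-1}$. For two agents this is still $2$.

The restriction on $\epsilon$ is imposed in \cite{Thang26} to secure the existence of equilibria, but it does not suffice. For every $\epsilon<1$, that mechanism has no equilibrium when identical linear agents compete for one item (Proposition~\ref{prop:none}). Changing the payment rule cannot repair this. An argument of Caragiannis and Voudouris \cite{CV21} shows that every solvable deterministic mechanism has PoA at least $2-1/n$ (Proposition~\ref{prop:soft}). This leaves the following question.

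\begin{quote}
\centering\em
With private budgets, can a mechanism always have an equilibrium and have only nearly efficient equilibria, whatever the number of agents?
\end{quote}

\begin{table}[th]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|l|}
\hline
Mechanism & Setting & PoA & Equilibrium exists\\
\hline\hline
\cite[Theorem 2]{Thang26} & deterministic & $\le1+\frac1{n-1}$ & not always, for $n\ge3$\\
\hline
Theorem~\ref{thm:main} & hard \RoS, non-satiated & $\le1+\epsilon$ & always\\
Theorem~\ref{thm:throttle} & hard \Budget, normalized & $\le1+\epsilon$ & always\\
\hline
any (Proposition~\ref{prop:soft}) & deterministic, or both soft & $\ge2-\frac1n$ & assumed\\
any (Proposition~\ref{prop:exact}) & hard or soft & $>1$ & assumed\\
\hline
\end{tabular}
\caption{PoA of pure Nash equilibria under \Budget\ and \RoS. Theorems~\ref{thm:main} and~\ref{thm:throttle} hold for all $n\ge2$ and $\epsilon>0$. The lower bounds use one item and linear valuations.}
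\label{tab}
\end{table}

The answer is yes as soon as one of the two constraints is hard (see Table~\ref{tab}). For every $n\ge2$ and $\epsilon>0$, and for arbitrary hybrid agents, we prove the following.

\begin{enumerate}
\item Suppose that \RoS\ is hard and valuations are non-satiated. We give a solvable mechanism that sells each item in an independent auction and satisfies
\[
\OPT\le(1+\epsilon)\Rev\le(1+\epsilon)\LW
\]
in every equilibrium (Theorem~\ref{thm:main}). An agent submits three numbers per item. Lotteries occur only out of equilibrium. In equilibrium, each item is deterministically and entirely divided in proportion to the weights $1+b_{ij}$, where $b_{ij}$ is the bid of agent $i$.

\item Suppose that \Budget\ is hard and valuations are normalized. We give a second solvable mechanism with the same guarantee (Theorem~\ref{thm:throttle}). An agent submits one bid per item and two further numbers. It can always opt out, and it never pays more than it offered. This mechanism couples the auctions and, in equilibrium, withholds the items with probability $O(\epsilon)$.
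\end{enumerate}

Both mechanisms depend only on $n$ and $\epsilon$. In their equilibria, both constraints hold in every realization. Hence the guarantee also applies to the smaller, ex-post liquid welfare $\sum_i\E[\ell_i(X_i)]$.

For non-zero linear valuations, these results settle when solvable mechanisms can approach full efficiency. If some constraint is hard, the infimum of the PoA is $1$ for every $n\ge 2$, and it is not attained. If neither is hard, or if lotteries are forbidden, the PoA is at least $2-1/n$.

Like \cite{Thang26}, we build a dual solution from an equilibrium, with marginal prices as the dual variables of the items. The payments in \cite{Thang26} are $1/\epsilon$ times these prices, which the agents may be unable to afford. Our payments instead match the whole dual objective, exactly or nearly. Each agent pays a fee on top of the cost of its bids. It is rewarded for pledging more than a reference value, and another agent has an incentive to raise the reference to the pledge. The reward is steep enough that an agent will give up some of its allocation in order to afford a higher pledge. It then bids like a quasi-linear agent with valuation $\ell_i$, whatever $\rho_i$ is.

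\subsection{Further Related Works}

\subparagraph{Auto-bidding and liquid welfare.}
Tight guarantees for simultaneous first-price auctions with budgets are proved in \cite{CKKLST25} and recovered through an LP framework in \cite{KST26}. Pacing equilibria of bid-maximizing pay-your-bid mechanisms achieve half of the optimal liquid welfare \cite{AK26}. With public valuations, an incentive-compatible mechanism earns half of the first-best revenue \cite{LSW26}. Our guarantees concern pure Nash equilibria and make no claim of truthfulness.

\subparagraph{Proportional mechanisms.}
Johari and Tsitsiklis \cite{JT04} determined the PoA of Kelly's pay-your-bid rule without budgets. With budgets its PoA is $2$ \cite{CV21}, also when utility and valuation maximizers are mixed \cite{Thang26}. Maheswaran and Basar \cite{MB06} introduced payments under which all agents face the same marginal price. Our base payments, like the payments of \cite{Thang26}, are adapted from theirs.

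\subparagraph{Implementation theory.}
We borrow several ideas from this literature. Letting other agents set an agent's terms, and penalizing mismatched announcements, goes back to Hurwicz \cite{Hurwicz79}, Walker \cite{Walker81} and Varian \cite{Varian94}. The lower bounds in Section~\ref{sec:limits} are monotonicity arguments in the sense of Maskin \cite{Maskin99}. Such obstacles can be avoided by lotteries of small probability \cite{Matsushima88,AS91}, or by letting agents present evidence \cite{BL12,KT12}. In our mechanisms, a payment that an agent can afford acts as evidence about $\ell_i$. Bhattacharya, Conitzer, Munagala and Xia \cite{BCMX10} used randomization to stop agents from overstating hard budgets. Our contribution is to combine these ideas with proportional allocation so that $O(m)$ numbers per agent yield nearly optimal liquid welfare.

\section{Preliminaries}\label{sec:prelim}

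This section sets up the bidding rule common to both mechanisms, a fixed-point statement used for existence, and the dual program used for efficiency.

\paragraph{Proportional shares and base payments.}
Fix $\delta\in(0,1)$, and let $L=n/\delta$ and $g(u)=\max\{u-L,0\}$. A bid $b_{ij}\ge0$ gives agent $i$ the \emph{weight} $1+b_{ij}$ on item $j$. Let $B_j=\sum_i(1+b_{ij})$ be the total weight, and let $A_{ij}=B_j-(1+b_{ij})\ge1$ be the weight of the other agents. The \emph{share} and the \emph{base payment} of agent $i$ are
\begin{equation}\label{eq:base}
d_{ij}=\frac{1+b_{ij}}{B_j},\qquad
p_{ij}=\int_0^{b_{ij}}\frac{A_{ij}\,g(A_{ij}+1+t)}{(A_{ij}+1+t)^2}\,dt .
\end{equation}
Note that $0<d_{ij}<1$ and $\sum_id_{ij}=1$. The integrand equals
\[
\frac{A_{ij}}{A_{ij}+1+t}\cdot\max\Bigl\{1-\frac{L}{A_{ij}+1+t},\,0\Bigr\}.
\]
It lies in $[0,1]$, so $0\le p_{ij}\le b_{ij}$. It is non-decreasing in $A_{ij}$, and its integral over $[0,\infty)$ diverges for $A_{ij}=1$. Hence every instance has a number $\bar b>0$, used only in the analysis, such that for all bid profiles
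\begin{equation}\label{eq:cap}
b_{ij}>\bar b\quad\Longrightarrow\quad p_{ij}>v_i(\one).
\end{equation}

Fix the bids of the agents other than $i$. The map $b_i\mapsto d_i$ is a bijection from $\R_{\ge0}^m$ onto the convex set $D_i=\prod_j[\frac1{A_{ij}+1},1)$. The bid that yields share $x_j$ is $A_{ij}x_j/(1-x_j)-1$. Substituting $w=(1+t)/(A_{ij}+1+t)$ in \eqref{eq:base} shows that the total base payment for $x\in D_i$ is
\begin{equation}\label{eq:cost}
c_i(x)=\sum_{j=1}^m\int_{1/(A_{ij}+1)}^{x_j}g\Bigl(\frac{A_{ij}}{1-w}\Bigr)dw .
\end{equation}
Thus $c_i$ is convex and continuously differentiable, with one-sided derivatives on the boundary. Its $j$th term is non-decreasing in $A_{ij}$. Since $A_{ij}/(1-d_{ij})=B_j$, its gradient at $d_i$ is the same for all agents:
\begin{equation}\label{eq:price}
\nabla c_i(d_i)=\alpha,\qquad\text{where }\alpha_j=g(B_j).
\end{equation}

\begin{proposition}\label{prop:fixed}
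Let $\Psi_1,\dots,\Psi_n$ be continuous functions of the bid profile. Suppose that, for every $i$ and $\bm b_{-i}$,
\begin{enumerate}
\item[(i)] $\Psi_i(b_i,\bm b_{-i})<\Psi_i(0,\bm b_{-i})$ whenever $b_i\notin[0,\bar b]^m$, and
\item[(ii)] the share vectors produced by the maximizers of $\Psi_i(\cdot,\bm b_{-i})$ form a convex set $Y_i(\bm b_{-i})$.
\end{enumerate}
Then there is a profile $\bm b$ in which every $b_i$ maximizes $\Psi_i(\cdot,\bm b_{-i})$ over $\R_{\ge0}^m$.
\end{proposition}
\begin{proof}
By (i), the maximizers over $\R^m_{\ge0}$ are the maximizers over the compact box $[0,\bar b]^m$. By continuity, $Y_i$ therefore has non-empty values and a closed graph. Its values lie in $[0,\bar y]^m$, where $\bar y=(1+\bar b)/(2+\bar b)<1$.

For $(\bm b,\bm y)\in[0,\bar b]^{nm}\times[0,\bar y]^{nm}$, let $T_{ij}(\bm b,\bm y)$ be the point of $[0,\bar b]$ nearest to $A_{ij}y_{ij}/(1-y_{ij})-1$. The correspondence
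\[
(\bm b,\bm y)\mapsto\{T(\bm b,\bm y)\}\times\prod_iY_i(\bm b_{-i})
\]
maps a compact convex set to itself, has non-empty convex values, and has a closed graph. By Kakutani's theorem it has a fixed point $(\bm b,\bm y)$. There, $y_i$ is produced by a maximizer $b_i'\in[0,\bar b]^m$ against $\bm b_{-i}$. So $A_{ij}y_{ij}/(1-y_{ij})-1=b'_{ij}$, and hence $b_i=T_i(\bm b,\bm y)=b_i'$.
\end{proof}

\paragraph{Formulation.}
The dual of the configuration LP for $\OPT$ minimizes $\sum_j\alpha_j+\sum_i\beta_i$ over $\alpha\ge0$ and $\beta$, subject to $\beta_i+\alpha\cdot x\ge\ell_i(x)$ for all agents $i$ and bundles $x$. An agent cannot give up its free unit of weight, so we will verify these constraints only for some bundles. Given a bid profile, call $x$ \emph{admissible} if $1/B_j\le x_j\le1$ for all $j$. This restriction costs a factor $1-\delta$.

\begin{lemma}\label{lem:dual}
Fix a bid profile and let $\alpha_j=g(B_j)$. Suppose that real numbers $\beta_i$ satisfy
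\begin{equation}\label{eq:dual}
\beta_i+\alpha\cdot x\ge\ell_i(x)\qquad\text{for every agent $i$ and every admissible $x$.}
\end{equation}
Then $(1-\delta)\OPT\le\sum_j\alpha_j+\sum_i\beta_i$.
\end{lemma}
\begin{proof}
Let $(o_i)$ be an optimal allocation and put $x_{ij}=\max\{(1-\delta)o_{ij},1/B_j\}$. Each $x_i$ is admissible. Since $\ell_i$ is non-decreasing, concave and non-negative, $\ell_i(x_i)\ge(1-\delta)\ell_i(o_i)$. If $\alpha_j>0$, then $B_j>n/\delta$, so $\sum_ix_{ij}\le1-\delta+n/B_j\le1$. Summing \eqref{eq:dual} over the agents, with $x=x_i$, proves the claim.
\end{proof}

\paragraph{Outline of the analysis.}
We will show that a violated constraint in \eqref{eq:dual} gives a profitable deviation. The agent takes a step of length $t$ towards the violating bundle. By the next lemma, it can then afford an extra payment of order $t$, and it loses at most a fraction $t$ of its objective. Each mechanism rewards the extra payment by more than this loss.

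\begin{lemma}\label{lem:step}
Fix a bid profile, an agent $i$, an admissible $x$, and numbers $P\le\ell_i(d_i)$ and $\gamma$ with
\[
0<\gamma<\ell_i(x)-P-\alpha\cdot(x-d_i).
\]
Let $x^t=(1-t)d_i+tx$ and $P^t=P+t\gamma+c_i(x^t)-c_i(d_i)$. For all sufficiently small $t>0$,
\[
x^t\in D_i,\qquad P^t\le\ell_i(x^t),\qquad
v_i(x^t)-\rho_iP^t\ge(1-t)\bigl(v_i(d_i)-\rho_iP\bigr).
\]
\end{lemma}
\begin{proof}
If $b_{ij}>0$, then $d_{ij}$ is interior to the $j$th interval of $D_i$. If $b_{ij}=0$, then $d_{ij}=1/B_j\le x_j$, so $d_{ij}\le x_j^t<1$ for $t<1$. Hence $x^t\in D_i$ for small $t$. By \eqref{eq:price} and the strict upper bound on $\gamma$, for small $t$,
\[
P^t=P+t\bigl(\gamma+\alpha\cdot(x-d_i)\bigr)+o(t)\le(1-t)P+t\ell_i(x).
\]
The right-hand side is at most $\ell_i(x^t)$, because $P\le\ell_i(d_i)$ and $\ell_i$ is concave. The same estimate and the concavity of $v_i$ give
\[
v_i(x^t)-\rho_iP^t\ge(1-t)\bigl(v_i(d_i)-\rho_iP\bigr)+t\bigl(v_i(x)-\rho_i\ell_i(x)\bigr),
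\]
and the last term is non-negative.
\end{proof}

\section{Limits of Solvable Mechanisms}\label{sec:limits}

This section explains why our theorems use lotteries, a hard constraint and a positive $\epsilon$. Let $I_0$ be the instance with one item and $n$ valuation maximizers, each with $v_i(x)=x$ and $W_i=1$. In $I_0$, \RoS\ implies \Budget\ whenever the two are read in the same way.

\begin{proposition}\label{prop:none}
For $0<\epsilon<1$, the mechanism of \cite[Theorem 2]{Thang26} has no equilibrium on $I_0$.
\end{proposition}
\begin{proof}
In this proof only, let $B=\sum_ib_i$ and $\kappa=(n-1)\epsilon$. That mechanism gives agent $i$ the share $b_i/B$. Its payment rule, with the integral evaluated, charges $(B-b_i)B^\kappa/\kappa$. If $B=0$, an agent that does not hold the whole item can obtain it for free by bidding a positive amount.

Suppose that $B>0$ and all bids are feasible. The payments sum to $B^{1+\kappa}/\epsilon$ and the values sum to $1$, so $B^{1+\kappa}\le\epsilon<1$. Take an agent with $b_i<B$. As it raises its bid, its value grows at rate $(B-b_i)/B^2>0$, and its payment grows at $B^{1+\kappa}$ times that rate. A small raise is therefore feasible and profitable.
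\end{proof}

This does not contradict the PoA bound of \cite{Thang26}, which concerns the equilibria that exist. It does contradict the existence claim in \cite[Proposition 1]{Thang26}. The fixed-point theorem used there does not apply, because even a zero bid is charged and an agent's feasible set can be empty.

The next proof is that of Caragiannis and Voudouris \cite[Theorem 3.1]{CV21}, adapted to valuation maximizers with linear valuations.

\begin{proposition}\label{prop:soft}
Suppose that a mechanism is deterministic, or that both constraints are soft. If the mechanism has an equilibrium on $I_0$, then its PoA on non-zero linear valuations is at least $2-1/n$.
\end{proposition}
\begin{proof}
Fix an equilibrium on $I_0$ with expected shares $x_i$, and let $\xi=\sum_ix_i\le1$. If $\xi=0$, the PoA is infinite. Otherwise, number the agents so that $x_1\le\xi/n$. Any deviation that gives agent $i$ an expected share $x'>x_i$ is infeasible, so its expected payment exceeds $x'$.

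Let $M\ge1$. Give every agent $i\ge2$ with $x_i>0$ the valuation $Mx$ and the budget $x_i$. The profile remains feasible, since $\E[P_i]\le x_i$. Every deviation that raises the expected share of a changed agent exceeds its new budget. So the profile is still an equilibrium, and its liquid welfare is $\xi$. Allocating $x_i/M$ to each $i\ge2$ and the rest to agent $1$ shows that $\OPT\ge\xi-x_1+1-1/M$. The ratio is at least $2-1/n-1/M$, and $M$ is arbitrary.
\end{proof}

\begin{proposition}\label{prop:exact}
Whether the constraints are hard or soft, no mechanism is solvable with PoA equal to $1$ on non-zero linear valuations.
\end{proposition}
\begin{proof}
Modify $I_0$ by setting $v_1(x)=2x$ and $W_1=2$. An equilibrium with optimal liquid welfare must give the whole item to agent $1$ with probability one. Now change $v_1$ to $4x$. The message of agent $1$ remains feasible and gives it the largest possible value, so the profile remains an equilibrium. Its liquid welfare is $2$, whereas $\OPT=5/2$.
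\end{proof}

\subparagraph{Remark.}
Some assumption that excludes constant valuations is also needed. Take an equilibrium of any mechanism on $I_0$ with $n=2$, and give an agent with the larger expected share the constant valuation $1$. The profile remains an equilibrium, with $\LW\le3/2$ and $\OPT=2$.

\section{Mechanism with nearly full efficiency for every $n$}\label{sec:main}

Until Section~\ref{sec:throttle}, \RoS\ is hard and valuations are non-satiated. Payments will be deterministic, so \Budget\ may be hard or soft. Agent indices are taken modulo $n$. Define
\[
z(0)=0,\qquad z(s)=\frac{1}{n\bigl(1+\ln(1+1/s)\bigr)}\quad\text{for }s>0 .
\]
This function is continuous, strictly increasing and smaller than $1/n$. For every $m$,
\begin{equation}\label{eq:steep}
z(s)^m/s\to\infty\qquad\text{as }s\downarrow0 .
\end{equation}

\subparagraph{Mechanism.}
The \emph{pledge mechanism} runs the following auction independently for each item $j$.
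\begin{enumerate}
\item Agent $i$ submits three non-negative numbers: a bid $b_{ij}$, a \emph{pledge} $f_{ij}$, and a \emph{reference} $r_{i+1,j}$ for the next agent. The \emph{excess} of agent $i$ is $s_{ij}=\max\{f_{ij}-r_{ij},0\}$.
\item Agent $i$ pays $p_{ij}+r_{ij}+s_{ij}+s_{i+1,j}$, where $p_{ij}$ is the base payment \eqref{eq:base}.
\item For each $i$, with probability $z(s_{ij})$ the whole item goes to agent $i$. With the remaining probability $1-\sum_iz(s_{ij})>0$, it is divided according to the shares $d_{ij}$.
\end{enumerate}
An agent does not choose its own reference. It can always avoid the charge $s_{i+1,j}$ by raising the next agent's reference to that agent's pledge.

\begin{lemma}\label{lem:noexcess}
In every equilibrium, all excesses are zero.
\end{lemma}
\begin{proof}
Suppose that $\eta=s_{i+1,k}>0$. Let agent $i$ raise $r_{i+1,k}$ to $f_{i+1,k}$, and change its pledges so that its excess on every item $j$ becomes $s'_{ij}=s_{ij}+\eta/m$. Its total payment does not change.

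Generate its bundles $X_i$ before and $X_i'$ after the deviation from the same independent uniform variables $\omega_j\in[0,1]$. On item $j$, the agent receives $0$ if $\omega_j<\sum_{i'\ne i}z(s_{i'j})$, receives $1$ if $\omega_j>1-z(s_{ij})$, and receives $d_{ij}$ otherwise. The deviation does not raise the first threshold and strictly lowers the second. So $X_i'\ge X_i$ always, and the deviation is feasible.

With positive probability, $1-z(s'_{ij})<\omega_j<1-z(s_{ij})$ for all $j$. On this event every $\omega_j$ exceeds $1-1/n$, and hence exceeds the first threshold. So $X_i=d_i$ and $X_i'=\one$. By non-satiation $v_i(\one)>v_i(d_i)$, and the deviation is profitable.
\end{proof}

\subparagraph{Dual variables.}
Fix an equilibrium. By Lemma~\ref{lem:noexcess}, agent $i$ receives $d_i$ with certainty and pays $P_i=c_i(d_i)+\sum_jr_{ij}$. Feasibility gives $P_i\le\ell_i(d_i)$. Define
\[
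\alpha_j=g(B_j),\qquad\beta_i=P_i-\alpha\cdot d_i .
\]

\begin{lemma}\label{lem:feas}
These variables satisfy \eqref{eq:dual}.
\end{lemma}
\begin{proof}
Otherwise there are an agent $i$, an admissible $x$ and a number $\gamma$ satisfying the hypotheses of Lemma~\ref{lem:step} with $P=P_i$. For small $t>0$, let the agent bid for the shares $x^t$, pledge $r_{ij}+t\gamma/m$ on each item, and keep the references it submitted. It then pays exactly $P^t$.

No other agent has a positive excess, so the bundle of agent $i$ is always at least $x^t$. Since $P^t\le\ell_i(x^t)$, the deviation is feasible. The bundle is $\one$ with probability $z(t\gamma/m)^m$. Let $u=v_i(d_i)-\rho_iP_i$ be the equilibrium objective. By Lemma~\ref{lem:step}, the new objective is at least
\[
u-tu+z(t\gamma/m)^m\bigl(v_i(\one)-v_i(x^t)\bigr).
\]
As $t\downarrow0$, the last factor tends to $v_i(\one)-v_i(d_i)>0$. By \eqref{eq:steep}, the expression exceeds $u$ for small $t$, a contradiction.
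\end{proof}

\begin{lemma}\label{lem:exist}
The pledge mechanism has an equilibrium.
\end{lemma}
\begin{proof}
\emph{Step 1: the bids.}
Apply Proposition~\ref{prop:fixed} to $\Psi_i=\ell_i(d_i)-\sum_jp_{ij}$. Condition (i) holds by \eqref{eq:cap}, since $\Psi_i(0,\bm b_{-i})\ge0$. Condition (ii) holds because $\ell_i-c_i$ is concave on $D_i$. We obtain bids such that
\begin{equation}\label{eq:max}
d_i\text{ maximizes }\ell_i-c_i\text{ over }D_i,\qquad\text{for every }i .
\end{equation}

\emph{Step 2: we may assume that $B_j\ge L$ for all $j$.}
Let $J=\{j:B_j<L\}$. On each $j\in J$, multiply all weights by $L/B_j$, and mark the new quantities by primes. The shares do not change. Base payments on $J$ are zero before and after, so $c_i'(d_i)=c_i(d_i)$.

Given $x\in D_i'$, put $y_j=\max\{x_j,d_{ij}\}$ for $j\in J$ and $y_j=x_j$ otherwise. Then $y\in D_i$ and $c_i(y)\le c_i'(x)$. Indeed, for $j\in J$, either $y_j=d_{ij}$, which costs nothing, or $y_j=x_j$ and we use $A_{ij}\le A'_{ij}$ in \eqref{eq:cost}. Hence
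\[
\ell_i(x)-c_i'(x)\le\ell_i(y)-c_i(y)\le\ell_i(d_i)-c_i'(d_i).
\]
So \eqref{eq:max} holds for the new bids, and we drop the primes.

Since $B_j\ge L$, the $j$th term of \eqref{eq:cost} is strictly convex on $[d_{ij},1)$. It follows that
\begin{equation}\label{eq:below}
\text{every maximizer $x$ of $\ell_i-c_i$ over $D_i$ satisfies }x\le d_i .
\end{equation}
Otherwise $x_j>d_{ij}$ for some $j$, and the midpoint of $x$ and $d_i$ would be strictly better than both.

\emph{Step 3: pledges and references.}
Let $S_i=\ell_i(d_i)-c_i(d_i)$. It is non-negative by \eqref{eq:max}, since zero bids cost nothing. Set $f_{ij}=r_{ij}=S_i/m$ for all $i,j$. Agent $i$ then receives $d_i$ and pays $\ell_i(d_i)$, which is feasible.

Consider a feasible deviation of agent $i$, with shares $x\in D_i$ and resulting excesses $s'$. Only the excesses of agents $i$ and $i+1$ can have changed. Agent $i$ pays
\[
P'=c_i(x)+S_i+\sum_j(s'_{ij}+s'_{i+1,j}).
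\]
With positive probability all items are divided according to the shares, and the agent receives exactly $x$. Since \RoS\ is hard, $P'\le v_i(x)$. Also $P'\le W_i$. Together with \eqref{eq:max}, this gives
\[
S_i+\sum_j(s'_{ij}+s'_{i+1,j})\le\ell_i(x)-c_i(x)\le S_i .
\]
So all excesses are zero, $P'=\ell_i(x)$, and $x$ maximizes $\ell_i-c_i$. By \eqref{eq:below}, $v_i(x)\le v_i(d_i)$. The function $v\mapsto v-\rho_i\min\{W_i,v\}$ is non-decreasing, so the new objective $v_i(x)-\rho_i\ell_i(x)$ is at most $v_i(d_i)-\rho_i\ell_i(d_i)$. The deviation is not profitable.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $\epsilon>0$. Suppose that \RoS\ is hard and valuations are non-satiated. The pledge mechanism with $\delta=\epsilon/(1+\epsilon)$ has a pure Nash equilibrium on every instance. In every pure Nash equilibrium, each item is deterministically divided according to the shares \eqref{eq:base}, and
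\[
\OPT\le(1+\epsilon)\Rev\le(1+\epsilon)\LW .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exist} gives existence, and Lemma~\ref{lem:noexcess} gives the form of the outcome. By Lemmas~\ref{lem:dual} and~\ref{lem:feas}, and since $\sum_id_{ij}=1$,
\[
(1-\delta)\OPT\le\sum_j\alpha_j+\sum_i(P_i-\alpha\cdot d_i)=\sum_iP_i=\Rev .
\]
Finally, $1-\delta=1/(1+\epsilon)$ and $\Rev\le\LW$.
\end{proof}

\subparagraph{Discussion.}
Proposition~\ref{prop:soft} rests on the fact that any improving deviation in $I_0$ must raise the agent's payment. With lotteries and hard \RoS, a deviation can be infeasible for another reason: it sometimes yields a smaller bundle at the same payment. An agent whose value exceeds its budget can accept that risk. The mechanism uses such deviations to recover supply that adds nothing to the liquid welfare.

\subsection{A mechanism with voluntary participation}\label{sec:throttle}

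The pledge mechanism shares a drawback with that of \cite{Thang26}. Even a zero bid can be charged, so out of equilibrium an agent may have no feasible message. We remove this drawback by using one pledge for the whole campaign. In this subsection, \Budget\ is hard, \RoS\ is hard or soft, and valuations are normalized. Non-satiation is not needed.

\subparagraph{Mechanism.}
In the \emph{throttled mechanism}, agent $i$ submits bids $b_i\in\R^m_{\ge0}$, a pledge $f_i\ge0$, and a reference $r_{i+1}>0$. Let
\[
Q_i=f_i+\sum_jp_{ij},\qquad
q_i=\frac{\min\bigl\{1,\,(1-\delta)(f_i/r_i)^{1/\delta}\bigr\}}{1+|r_{i+1}-f_{i+1}|}.
\]
Draw $\omega$ uniformly from $[0,1)$. If $\omega<q_i$, agent $i$ is \emph{served}: it receives $d_i$ and pays $Q_i$. Otherwise it receives nothing and pays nothing.

\medskip
An agent opts out by pledging zero, and it never pays more than $f_i+\sum_jb_{ij}$. If $f_i>0$, then $q_i>0$, and the hard budget requires $Q_i\le W_i$. As $v_i(0)=0$, both readings of \RoS\ then require $Q_i\le v_i(d_i)$. So a message is feasible exactly when $f_i=0$ or $Q_i\le\ell_i(d_i)$. The objective of agent $i$ is $q_i(v_i(d_i)-\rho_iQ_i)$. By concavity and monotonicity, every bid profile satisfies
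\begin{equation}\label{eq:positive}
\ell_i(d_i)\ge\bigl(\min_jd_{ij}\bigr)\,\ell_i(\one)>0 .
\end{equation}

\begin{lemma}\label{lem:feas2}
In every equilibrium, $r_i=f_i>0$ and $q_i=1-\delta$ for all $i$. Moreover, the variables $\alpha_j=g(B_j)$ and $\beta_i=Q_i+\delta f_i-\alpha\cdot d_i$ satisfy \eqref{eq:dual}.
\end{lemma}
\begin{proof}
An agent can bid zero on all items and pledge half of the resulting $\ell_i(d_i)$. By \eqref{eq:positive}, this is feasible and has a positive objective. So in equilibrium $f_i>0$ and $u_i:=v_i(d_i)-\rho_iQ_i>0$. The reference $r_{i+1}$ affects agent $i$ only through the denominator of $q_i$, so it must equal $f_{i+1}$. This proves the first claim.

Suppose that \eqref{eq:dual} fails for agent $i$ and an admissible $x$. Choose $\gamma$ with
\[
\delta f_i<\gamma<\ell_i(x)-Q_i-\alpha\cdot(x-d_i),
\]
and apply Lemma~\ref{lem:step} with $P=Q_i$. Let the agent bid for $x^t$, pledge $f_i+t\gamma$, and keep $r_{i+1}$. When served it pays $P^t\le\ell_i(x^t)$, so the deviation is feasible. For small $t$, it is served with probability $(1-\delta)(1+t\gamma/f_i)^{1/\delta}<1$. Its objective is therefore at least
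\[
(1-\delta)u_i\cdot(1+t\gamma/f_i)^{1/\delta}(1-t).
\]
At $t=0$ this equals the equilibrium objective, and its derivative is $(1-\delta)u_i\bigl(\gamma/(\delta f_i)-1\bigr)>0$. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:exist2}
The throttled mechanism has an equilibrium.
\end{lemma}
\begin{proof}
For a bid profile $\bm b$, let $S_i=\ell_i(d_i)-c_i(d_i)$ and
\[
\Psi_i(\bm b)=\max_{0\le f\le\max\{S_i,0\}}\ f^{1/\delta}\bigl(v_i(d_i)-\rho_i(f+c_i(d_i))\bigr).
\]
This is the maximum of a continuous function over a continuously varying compact interval, so $\Psi_i$ is continuous. It is zero if $S_i\le0$. It is positive if $S_i>0$, as the choice $f=S_i/2$ shows. Condition (i) of Proposition~\ref{prop:fixed} now follows from \eqref{eq:cap} and \eqref{eq:positive}.

For (ii), fix $\bm b_{-i}$. The maximum of $\Psi_i(\cdot,\bm b_{-i})$ is positive. So the optimal pairs $(x,f)$ of shares and pledge are the maximizers of the concave function
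\[
\tfrac1\delta\ln f+\ln\bigl(v_i(x)-\rho_i(f+c_i(x))\bigr)
\]
over the convex set on which $x\in D_i$, $f+c_i(x)\le\ell_i(x)$, and both logarithms have positive arguments. These pairs form a convex set, and so do their projections to $x$.

Take the profile $\bm b$ given by Proposition~\ref{prop:fixed}. Let $f_i>0$ attain $\Psi_i(\bm b)$, and set $r_i=f_i$. All messages are feasible, and agent $i$ has objective $(1-\delta)r_i^{-1/\delta}\Psi_i(\bm b)>0$. A deviation with pledge zero has objective zero. A feasible deviation with bids $b_i'$, shares $x$ and pledge $f>0$ has $f+c_i(x)\le\ell_i(x)$. Its objective is at most
\[
(1-\delta)(f/r_i)^{1/\delta}\bigl(v_i(x)-\rho_i(f+c_i(x))\bigr)
\le(1-\delta)r_i^{-1/\delta}\,\Psi_i(b_i',\bm b_{-i}).
\]
Since $\Psi_i(b_i',\bm b_{-i})\le\Psi_i(\bm b)$, no deviation is profitable.
\end{proof}

\begin{theorem}\label{thm:throttle}
Let $n\ge2$ and $\epsilon>0$. Suppose that \Budget\ is hard and valuations are normalized. The throttled mechanism with $\delta=\epsilon/(3+3\epsilon)$ has a pure Nash equilibrium on every instance, and every pure Nash equilibrium satisfies
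\[
\OPT\le(1+\epsilon)\Rev\le(1+\epsilon)\LW .
\]
\end{theorem}
\begin{proof}
Lemma~\ref{lem:exist2} gives existence. In an equilibrium, Lemmas~\ref{lem:dual} and~\ref{lem:feas2} and the inequality $f_i\le Q_i$ give
\[
(1-\delta)\OPT\le\sum_i(Q_i+\delta f_i)\le(1+\delta)\sum_iQ_i=\frac{1+\delta}{1-\delta}\,\Rev .
\]
The theorem follows from $(1-\delta)^2/(1+\delta)\ge1-3\delta=1/(1+\epsilon)$.
\end{proof}

\subparagraph{Remark.}
For linear valuations, hard \Budget\ and soft \RoS, Theorem~\ref{thm:throttle} extends to indivisible items. Independently of $\omega$, select agent $i$ for item $j$ with probability $d_{ij}$, and deliver the item if that agent is served. A served agent still pays $Q_i$, whatever it wins. Objectives, feasible messages, $\Rev$ and $\LW$ are unchanged.

\section{Conclusion}

With one hard constraint, and with non-satiated or normalized concave valuations as the case requires, proportional allocation can recover all but an arbitrarily small part of the optimal liquid welfare and collect it as revenue. This holds for any number of hybrid agents with private budgets, and equilibria always exist. Solvable mechanisms cannot achieve this without lotteries or without a hard constraint, and they cannot remove the loss entirely.

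Our proofs concern exact pure equilibria, in which each agent responds to the actual pledge of the next. They give no guarantee for mixed or approximate equilibria, or for learning dynamics. We also leave open whether independent auctions and voluntary participation can be had in one nearly efficient mechanism.

\end{document}
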